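# Robust Attribution-based Explanations Can Fail to Provide Recourse for Almost Every User

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fokkema, de Heide and van Erven constructed models for which every continuous attribution method fails to provide recourse to at least one user. We show that the failure can affect almost all users. For users who want to raise their score, we construct a Lipschitz model on $\mathbb R^d$, $d\ge2$, under which everyone has recourse. Yet every continuous attribution method provides it only on a nowhere dense set, and every locally $\alpha$-Hölder method with $\frac12<\alpha\le1$ only on a set of Hausdorff dimension at most $d+1-2\alpha<d$. The exponent $\frac12$ is sharp: without constraints, every continuous model admits $\frac12$-Hölder attributions that miss an arbitrarily small fraction of users. If users can change only $k$ features, with $2\le k<d$, then no prescribed modulus of continuity suffices, even for smooth classifiers, and every method that provides recourse can be forced to be discontinuous almost everywhere. Finally, we characterize exactly the closed utilities, sparsity levels and moduli of continuity for which robust recourse is possible for most users.

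## 1 Introduction

A person who receives an unwelcome decision $f(x)$ from a machine learning model will want to know what to do about it. An explanation provides *recourse* if it describes a change of the features $x\in\mathbb R^d$ that this person can carry out and that improves the decision enough.

**Attribution Methods and Recourse.** An attribution method returns a vector $\varphi(x)\in\mathbb R^d$. Fokkema, de Heide and van Erven (2023) call it *recourse sensitive* if this vector points toward a satisfactory change whenever one exists, and *robust* if it is continuous. Their main theorem gives, for every non-trivial utility, a continuous model for which the two properties are incompatible.

**Robustness for Most Users.** That theorem guarantees one user for whom a continuous method fails, which a practitioner might accept. Its authors discuss this workaround. They note that, in unconstrained classification, the nearest counterfactual is unique almost everywhere (Erdős, 1945), while cautioning that users near a discontinuity are affected too. They also propose set-valued explanations as a way out. This leaves open how many users a robust method must fail.

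**Main Contributions.** Our main results, Theorems 1 and 2 in Section 3, show that:

> *There are models under which almost every user has recourse, while every locally Lipschitz attribution method provides recourse to almost none of them.*

In Section 4 we deduce that hemi-continuous set-valued explanations do not avoid impossibility, and we give a quantitative version that holds on an open set of models. Section 5 contains matching positive results. Section 6 combines the two sides into an exact characterization. The table shows the regularity that can be guaranteed when users may change $k$ features and an arbitrarily small fraction of them may be ignored.

| | countably many goal levels (e.g. reaching a class) | uncountably many goal levels (e.g. raising a score) |
|---|---|---|
| $k=1$ | $C^\infty$ | $C^\infty$ |
| $2\le k<d$ | continuity, with no prescribed modulus | continuity, with no prescribed modulus |
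| $k=d\ge2$ | $C^\infty$ | $\frac12$-Hölder, and no better modulus |

### 1.1 Related Work

**Impossibility Results for Explanations.** The closest work is that of Fokkema et al. (2023), whose framework we use. Bilodeau et al. (2024) show that complete and linear attribution methods can be uninformative about recourse. We assume only regularity of the map $x\mapsto\varphi(x)$. Leofante and Potyka (2024) show that Lipschitz robustness can fail for nearest counterfactuals, and obtain a weaker guarantee by reporting all nearly optimal ones. Yueksel (2026) proves lower bounds for rules that choose a step length along the gradient. We know of no earlier result that forces all robust methods to fail almost everywhere.

**Hölder Regularity.** Our positive result rests on a regularity lemma for vector fields that are quasimonotone up to a quadratic error. Normal fields of quasiconvex functions, whose continuity was studied by Borde and Crouzeix (1990), are examples. The proof adapts the change of variables of Minty (1962), and follows the strategy of discarding the points where its inverse degenerates (Mignot, 1976). The exponent $\frac12$ and the parabolic boxes we use are familiar from balance laws and from intrinsic Lipschitz graphs in Heisenberg groups (Caravenna et al., 2023; Vittone, 2022). We give a direct proof that does not use these theories.

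**Restrictions of Continuous Functions.** Kahane and Katznelson (2009) construct $\beta$-Hölder functions on an interval that are $\alpha$-Hölder only on sets of dimension at most $(1-\alpha)/(1-\beta)$. Our dimension bound is $d-1$ plus their bound for $\beta=\frac12$, and also comes from oscillation at widely separated scales. The additional task here is to force such oscillation on the recourse directions of a model.

## 2 Recourse Sensitivity for Individual Users

**Setting.** Models are continuous functions $f\colon\mathbb R^d\to\mathbb R$. The norm is Euclidean, and $|A|$ is the Lebesgue measure of a set $A$. A user $x$ can move a distance of at most $\delta>0$ within a constraint set $C(x)\ni x$. The main example is
$$C_k(x)=\{y: y\text{ and }x\text{ differ in at most }k\text{ coordinates}\},\qquad 1\le k\le d,$$
where $k=d$ means that there are no constraints. A *population* is a probability measure on $\mathbb R^d$ that has a density.

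**Utility Functions.** As in Fokkema et al. (2023), the user is satisfied with a move to $y$ if $\tilde u(f(x),f(y))\ge\tau$. Put $R=\{(z,w):\tilde u(z,w)\ge\tau\}$. The utility is *non-trivial* if $(z_1,z_2)\in R$ and $(z_1,z_1)\notin R$ for some $z_1,z_2$, which is their assumption. It is *closed* if $R$ is closed, as happens whenever $\tilde u$ is upper semicontinuous. Two closed non-trivial examples are *classification*, $f(y)\ge\tau$, and *score increase*, $f(y)-f(x)\ge\tau$ with $\tau>0$.

**Recourse.** The options of user $x$ are
$$T(x)=T_f(x)=\{y\in C(x):\|y-x\|\le\delta,\ (f(x),f(y))\in R\}.$$
The user *has recourse* if $T(x)\neq\varnothing$.

**Definition 1.** The set of users *served* by $\varphi\colon\mathbb R^d\to\mathbb R^d$ is
$$V(\varphi)=\{x:\varphi(x)=a(y-x)\text{ for some }a>0,\ y\in T(x)\}.$$

Thus $\varphi$ is recourse sensitive exactly if it serves every user who has recourse. The method may depend on $f$ in any way.

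**Definition 2.** A *modulus* is a non-decreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$ and $\omega(r)\ge r$ for $r\le1$. A method is *$\omega$-robust* if on every compact set there is an $L$ such that $\|\varphi(x)-\varphi(x')\|\le L\,\omega(\|x-x'\|)$.

## 3 Impossibility of Recourse with Robustness for Almost All Users

We state the two impossibility theorems, apply them to standard methods, and explain the idea of the proofs. Full proofs are in Appendices A and B.

### 3.1 Main Impossibility Results

For the first theorem, users only need an arc of available directions. We assume that there are orthonormal vectors $e,e'$ and a $\theta_0>0$ such that
$$x+\delta v_\theta\in C(x)\quad\text{for all }x\text{ and }|\theta|<\theta_0,\qquad\text{where } v_\theta=\cos\theta\,e+\sin\theta\,e'.\tag{1}$$
This holds for every $C_k$ with $k\ge2$. It also holds if users can do nothing except increase two given features.

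**Theorem 1.** *Let $d\ge2$ and $\delta,\tau>0$, let the utility be score increase, and assume (1). Let $\omega$ be a modulus with $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$. Then there is a Lipschitz model $f$, under which every user has recourse, such that the following hold for every attribution method $\varphi$.*

1. *If $\varphi$ is continuous, then $V(\varphi)$ is nowhere dense.*
2. *If $\varphi$ is $\omega$-robust, then $|V(\varphi)|=0$.*
3. *If $\varphi$ is locally $\alpha$-Hölder with $\frac12<\alpha\le1$, then $V(\varphi)$ has Hausdorff dimension at most $d+1-2\alpha$.*
4. *If $\varphi$ is recourse sensitive, then it is discontinuous on a dense set, and at every $x$*
$$\limsup_{x'\to x}\frac{\|\varphi(x')-\varphi(x)\|}{\omega(\|x'-x\|)}=\infty.$$

When some features must stay fixed, the restriction on $\omega$ disappears, and all closed non-trivial utilities are affected.

**Theorem 2.** *Let $2\le k<d$ and $\delta>0$, and suppose that $x+(\mathbb R^k\times\{0\})\subseteq C(x)\subseteq C_k(x)$ for all $x$. Let the utility be closed and non-trivial, let $\omega$ be any modulus, and let $\eta>0$. Then there are a $C^\infty$ model $f$ and an open set $E$ with $|\mathbb R^d\setminus E|<\eta$, in which every user has recourse, such that the following hold.*

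1. *If $\varphi$ is continuous, then $V(\varphi)\cap E$ is nowhere dense.*
2. *If $\varphi$ is $\omega$-robust, then $|V(\varphi)\cap E|=0$.*
3. *If $\varphi$ is recourse sensitive, then it is discontinuous at almost every point of $E$.*

*For classification one can take $|\mathbb R^d\setminus E|=0$.*

The hypothesis covers both sparse changes and immutable features. In each theorem, the first item alone implies the conclusion of Fokkema et al. (2023) for that setting.

### 3.2 Analytical Examples

**Example 1 (SmoothGrad and SHAP).** For a Lipschitz model, SmoothGrad (Smilkov et al., 2017) is the gradient of a Gaussian convolution of $f$, and so is smooth. SHAP with a fixed baseline (Lundberg and Lee, 2017) is a finite linear combination of Lipschitz functions. On the model of Theorem 1, both therefore serve a set of dimension at most $d-1$, for every noise level and baseline. The unsmoothed gradient serves almost every user of the same model, as the proof of Corollary 4 shows.

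**Example 2 (Integrated Gradients).** The classifier of Theorem 2 is smooth. Hence so are its gradient and its Integrated Gradients for a fixed baseline (Sundararajan et al., 2017). Both serve a null set, and this remains true after any locally Lipschitz post-processing.

### 3.3 Proof Idea for Theorems 1 and 2

For Theorem 1, take $\delta=\tau=1$ and
$$f(x)=\max_\theta G(\theta,\langle v_\theta,x\rangle),$$
where $G$ is strictly increasing in its second argument and $G(\theta,s+1)=G(\theta,s)+1$. A direction then provides recourse exactly if it is $v_\theta$ for a maximizing $\theta$.

If $G$ is smooth, all angles within about $\sqrt\ell$ of the maximizer are optimal up to $\ell$. A perturbation of size $\ell$ can therefore decide which of them wins. We choose it so that the winning angle encodes $f(x)$ modulo $\ell$. The direction must then turn by about $\sqrt\ell$ over a distance $\ell$, for all users in a large ball. We repeat this at infinitely many scales.

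For Theorem 2, we arrange that users must spend all their changes on the first $k$ features. The value they must reach in the first feature depends on the last feature, which they can no longer change. This dependence can be made very irregular.

## 4 Discussion

The results of this section are proved in Appendix C.

**Is the Model Too Special?** The model of Theorem 1 is not smooth, and its users need their entire budget. Approximate versions of the theorem survive when either feature is removed.

**Corollary 3.** *In the setting of Theorem 1, let $\mu$ be a population and let $\eta,L>0$.*

1. *There is a $C^\infty$ model $g$ with $T_g(x)=T_f(x)$ outside a set of $\mu$-measure less than $\eta$. So every $\omega$-robust method serves less than a fraction $\eta$ of its users.*
2. *There is a non-empty set of models, open under locally uniform convergence, for each of which more than a fraction $1-\eta$ of users have recourse, while every $\varphi$ whose direction $\varphi/\|\varphi\|$ is $L$-Lipschitz on $V(\varphi)$ serves less than a fraction $\eta$.*

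By density, this open set contains polynomials and ReLU networks.

**Do Multiple Explanations Help?** By Theorem 1, almost every user is failed by all members of any countable list of $\omega$-robust methods. Fokkema et al. (2023) propose reporting a set of valid attributions that varies hemi-continuously. Recall that $S$ is *lower hemi-continuous* if $\{x:S(x)\cap O\ne\varnothing\}$ is open for every open $O$. Hemi-continuity and Hausdorff continuity both imply this property.

**Corollary 4.** *For the model of Theorem 1, let $\varnothing\neq S(x)\subseteq\{a(y-x):a>0,\ y\in T(x)\}$ for every $x$. Then $S$ is not lower hemi-continuous on any open ball.*

## 5 Sufficient Conditions for Robust Recourse for Most Users

Call $w\in\mathbb R$ a *goal level* if there is a $z\ne w$ such that $w$ is the only point $w'$ of the closed interval between $z$ and $w$ with $(z,w')\in R$. In words, $w$ is the first satisfactory score on the way from $z$. Let $\Lambda$ be the set of goal levels. Classification has $\Lambda=\{\tau\}$, and score increase has $\Lambda=\mathbb R$.

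**Theorem 5.** *Let $C=C_k$, let the utility be closed, and let $f$ be any continuous model. For every population $\mu$ and every $\eta>0$ there is a continuous $\varphi$ with*
$$\mu\big(\{x:T(x)\ne\varnothing\}\setminus V(\varphi)\big)<\eta.\tag{2}$$
*If $k=d$, then $\varphi$ can be chosen $\frac12$-Hölder. If $k=1$, or if $k=d$ and $\Lambda$ is countable, then $\varphi$ can be chosen $C^\infty$.*

The Hölder statement is the main part. It needs no regularity of $f$ beyond continuity, because it comes from the curvature of the ball of attainable points. The proof is in Appendix D.

## 6 Robust Recourse for Most Users: Exact Characterization

The conditions of Theorem 5 are also necessary, and when they fail, they fail for an entire population.

**Theorem 6.** *Let $1\le k\le d$, $C=C_k$ and $\delta>0$. Let the utility be closed and non-trivial, and let $\omega$ be a modulus. Consider the conditions*

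1. *$k=1$;*
2. *$k=d$ and $\Lambda$ is countable;*
3. *$k=d$ and $\liminf_{r\downarrow0}\omega(r)/\sqrt r>0$.*

*If one of them holds, then for every continuous model, population and $\eta>0$, some $\omega$-robust method satisfies (2). If none holds, then there are a continuous model and a population $\mu$ such that $\mu$-almost every user has recourse, and $\mu(V(\varphi))=0$ for every $\omega$-robust $\varphi$.*

The proof is in Appendix E. Closedness cannot be omitted. If $R$ is open, then every user who has recourse is served by a constant attribution with rational entries, and Lemma 8 below gives a smooth method satisfying (2).

## 7 Conclusion

The conflict between recourse and robustness can affect almost every user. For Euclidean budgets, sparsity constraints and closed utilities on $\mathbb R^d$, we determined exactly when it does. These are worst-case results, and they do not say how often trained models behave in this way. We have not determined whether the dimension bound in Theorem 1 is optimal. It would also be interesting to find the critical exponent for other norms, since the proof of Theorem 5 uses the shape of the Euclidean ball.

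## A Proof of Theorem 1

By rescaling inputs and outputs, and replacing $\omega(r)$ by $\omega(\delta r)+r$, we may assume that $\delta=\tau=1$. We may also assume that $\theta_0\le\frac14$. Put $J=(-\theta_0,\theta_0)$ and $G_0(\theta,s)=s-1/(\theta_0^2-\theta^2)$.

A *profile* is a continuous function $G\colon J\times\mathbb R\to\mathbb R$ such that $G-G_0$ is bounded, $G(\theta,s+1)=G(\theta,s)+1$, and all difference quotients in $s$ lie in $[\frac12,2]$. Given a profile, define
$$H_G(\theta,x)=G(\theta,\langle v_\theta,x\rangle),\qquad f(x)=\max_{\theta\in J}H_G(\theta,x),\qquad \Theta(x)=\operatorname*{argmax}_{\theta\in J}H_G(\theta,x).$$
The maximum exists because $H_G\to-\infty$ as $|\theta|\to\theta_0$, uniformly for bounded $x$. The model $f$ is 2-Lipschitz.

If $\|y-x\|\le1$, then $H_G(\theta,y)\le H_G(\theta,x)+1\le f(x)+1$. Equality holds throughout exactly if $y=x+v_\theta$ and $\theta\in\Theta(x)$. Hence, for $\|y-x\|\le1$,
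$$f(y)\le f(x)+1,\quad\text{with equality iff } y\in\{x+v_\theta:\theta\in\Theta(x)\}.\tag{3}$$
By (1), the set on the right is $T(x)$. In particular, every user has recourse.

Call $(x,x')$ a *steep pair of height* $r>0$ if $x'-x=re+a$ with $a\perp e$ and $\|a\|\le r$. Then $\langle v_\theta,x'-x\rangle\in[r/2,2r]$, so for every profile and every $\theta\in J$,
$$r/4\le H_G(\theta,x')-H_G(\theta,x)\le4r.\tag{4}$$

**Lemma 7.** *There are a profile $G$ and numbers $0<\varepsilon_n\le1/n$ and*
$$\lambda_n\ge\max\{\varepsilon_n^{1/2+1/n},\ n\,\omega(2\varepsilon_n)\}$$
*with the following property. If $\|x\|,\|x'\|\le n$ and $(x,x')$ is a steep pair of height $r\in[\varepsilon_n^n,\varepsilon_n]$, then*
$$|\theta-\theta'|\ge\lambda_nr/\varepsilon_n\qquad\text{for all }\theta\in\Theta(x),\ \theta'\in\Theta(x').$$

*Proof.* We construct smooth profiles $G_n$ and tolerances $\gamma_n>0$, starting from $G_0$ and $\gamma_0=1$. At stage $n\ge1$, write $H=H_{G_{n-1}}$, $m(x)=\max_\theta H(\theta,x)$, $c=4^{-n}$ and $Q=\{\|x\|\le n\}$.

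*Choice of scale.* The set $\{(\theta,x)\in J\times Q:H(\theta,x)\ge m(x)-1\}$ is compact. Choose a compact interval $J'\subset J$ whose interior contains all its angles. Let $A\ge1$ bound $|\partial_\theta^2H|$ on $J'\times Q$. For small $\ell$ and $x\in Q$, Taylor's formula with step $\pm\sqrt\ell$ gives
$$H(\theta,x)\ge m(x)-\ell\quad\Longrightarrow\quad|\partial_\theta H(\theta,x)|\le2A\sqrt\ell.\tag{5}$$
Take $\ell=1/N$ for a large integer $N$, and put
$$b=8A\sqrt\ell/c,\qquad\varepsilon_n=\ell/10,\qquad\lambda_n=\varepsilon_n/(16b).$$
The ratio $\lambda_n/\sqrt{\varepsilon_n}$ does not depend on $N$. Moreover, for every small $r$, some $N$ gives $2\varepsilon_n\in[r/2,r]$, and then $\omega(2\varepsilon_n)/\sqrt{\varepsilon_n}\le2\omega(r)/\sqrt r$. We can therefore choose $N$ such that (5) holds, $\ell\le\gamma_{n-1}$, and $\varepsilon_n,\lambda_n$ satisfy the stated bounds.

*The perturbation.* Define
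$$\Phi(\theta,x)=H(\theta,x)-b\theta,\qquad\widetilde H=H-c\operatorname{dist}(\Phi,\ell\mathbb Z).$$
Let $x\in Q$, and let $\theta$ maximize $\widetilde H(\cdot,x)$. Then $H(\theta,x)\ge m(x)-\ell/8$. So (5) gives $|\partial_\theta H|\le cb/4$ and $|\partial_\theta\Phi|\ge b/2$ at this point. If $\Phi(\theta,x)\notin\ell\mathbb Z$, then moving $\theta$ so that $\Phi$ approaches a nearest point of $\ell\mathbb Z$ increases $\widetilde H$ at rate at least $cb/2-cb/4>0$. This is impossible, so $\Phi(\theta,x)\in\ell\mathbb Z$.

By compactness, there is a $\gamma_n\in(0,\gamma_{n-1}/2]$ such that, for all $x\in Q$, every $\theta$ that maximizes $\widetilde H(\cdot,x)$ up to $4\gamma_n$ satisfies
$$H(\theta,x)>m(x)-\ell,\qquad\operatorname{dist}(\Phi(\theta,x),\ell\mathbb Z)<\varepsilon_n^n/16.\tag{6}$$
Let $w$ be a mollification of $\operatorname{dist}(\cdot,\ell\mathbb Z)$ within uniform distance $\gamma_n$ of it. It is smooth, $\ell$-periodic and 1-Lipschitz, with values in $[0,\ell/2]$. Set
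$$G_n(\theta,s)=G_{n-1}(\theta,s)-c\,w\big(G_{n-1}(\theta,s)-b\theta\big).$$
Since $1\in\ell\mathbb Z$, we have $G_n(\theta,s+1)=G_n(\theta,s)+1$. The derivative in $s$ has been multiplied by a factor in $[1-4^{-n},1+4^{-n}]$, so by induction it stays in $[2/3,\exp(1/3)]\subset[\frac12,2]$. Thus $G_n$ is a smooth profile, and $\|G_n-G_{n-1}\|_\infty\le\gamma_{n-1}/2$.

*The limit.* The $G_n$ converge uniformly to a profile $G$ with $\|G-G_n\|_\infty\le\gamma_n$. In the notation of stage $n$, this gives $\|H_G-\widetilde H\|_\infty\le2\gamma_n$. So (6) holds whenever $x\in Q$ and $\theta\in\Theta(x)$.

Take $x,x',\theta,\theta'$ as in the statement, and suppose that $\Delta=|\theta-\theta'|<r/(16b)$. Both angles lie in $J'$, and $A\Delta\le A\ell/b\le b$. By (5), (6) and Taylor's formula at $\theta'$,
$$|H(\theta',x')-H(\theta,x')|\le cb\Delta/4+A\Delta^2/2\le b\Delta.$$
Together with (4) for $G_{n-1}$, this gives
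$$\Phi(\theta',x')-\Phi(\theta,x)\in[r/4-2b\Delta,\ 4r+2b\Delta]\subset(r/8,\ \ell/2).$$
This number is farther than $r/8\ge\varepsilon_n^n/8$ from $\ell\mathbb Z$, which contradicts (6). Hence $\Delta\ge r/(16b)=\lambda_nr/\varepsilon_n$. ∎

*Proof of Theorem 1.* Use the profile of Lemma 7. For $x\in V(\varphi)$, (3) gives $\varphi(x)\ne0$ and $\varphi(x)/\|\varphi(x)\|=v_{\theta(x)}$ with $\theta(x)\in\Theta(x)$. For $x,x'\in V(\varphi)$,
$$|\theta(x)-\theta(x')|\le2\|v_{\theta(x)}-v_{\theta(x')}\|\le4\|\varphi(x)-\varphi(x')\|/\|\varphi(x)\|.\tag{7}$$

First, **$\Theta$ has no continuous selection on any open ball.** Such a selection would give a continuous $\vartheta(t)\in\Theta(x_0+te)$ on some interval $[0,a]$. For large $n$, the continuous function $\vartheta(t+\varepsilon_n)-\vartheta(t)$ has absolute value at least $\lambda_n$, and hence constant sign. So the range of $\vartheta$ has length at least $\lfloor a/\varepsilon_n\rfloor\lambda_n$. This tends to infinity, although $J$ is bounded.

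*Item 1.* Suppose that $V(\varphi)$ is dense in a ball. Shrink the ball around a point of $V(\varphi)$ so that $\varphi\ne0$ on it. By (3), membership of $V(\varphi)$ is there the closed condition $f(x+\varphi(x)/\|\varphi(x)\|)\ge f(x)+1$. So the whole ball is served, and $\theta(x)$ is a continuous selection, which is impossible.

*Item 4.* A ball without discontinuities would again give a continuous selection. For the second claim, Lemma 7 and (7) give $\|\varphi(x+\varepsilon_ne)-\varphi(x)\|\ge\|\varphi(x)\|\,n\,\omega(\varepsilon_n)/4$ for large $n$.

*Items 2 and 3.* It suffices to treat each set $V_j=\{x\in V(\varphi):\|x\|\le j,\ \|\varphi(x)\|\ge1/j\}$.

Suppose that $V_j$ contains no steep pair of height in $[\rho,\varepsilon_n]$, where $0<\rho\le\varepsilon_n$. Cover $V_j$ by $O(\rho^{1-d}/\varepsilon_n)$ boxes that have height $\varepsilon_n$ in direction $e$ and cross-section of diameter $\rho$. Two points of $V_j$ in the same box differ in height by less than $\rho$. Hence
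$$V_j\text{ is covered by }O(\rho^{1-d}/\varepsilon_n)\text{ sets of diameter at most }2\rho.\tag{8}$$

Let $\varphi$ be $\omega$-robust and $n$ large. By Lemma 7 and (7), a steep pair in $V_j$ of height $r\in[\varepsilon_n^n,\varepsilon_n]$ satisfies
$$\lambda_nr/\varepsilon_n\le L\,\omega(2r)\le L\lambda_n/n,$$
with $L$ independent of $n$. So (8) holds with $\rho=(L+1)\varepsilon_n/n\ge\varepsilon_n^n$. This gives $|V_j|=O(1/n)$ for all large $n$, and proves item 2.

Let $\varphi$ be locally $\alpha$-Hölder. Such a pair now satisfies $\lambda_nr/\varepsilon_n\le Lr^\alpha$, so $r^{1-\alpha}\le L\varepsilon_n^{1/2-1/n}$. Fix $q>1$ with $q(1-\alpha)<\frac12$. For large $n$ the last inequality fails for all $r\ge\varepsilon_n^q$, so (8) holds with $\rho=\varepsilon_n^q$. Thus $V_j$ has Hausdorff dimension at most $d-1+1/q$. The infimum over $q$ is $d+1-2\alpha$. ∎

## B Proof of Theorem 2

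After rescaling, assume that $\delta=\sqrt k$.

**An irregular target.** Let $K=\{\sum_{n\ge1}2\beta_n3^{-n}:\beta_n\in\{0,1\}\}$ be the Cantor set. Two of its points with different digits $\beta_n$ are at least $3^{-n}$ apart. For odd $n$, choose $\varepsilon_n>0$ with $\omega(\varepsilon_n)\le4^{-n}$, so that $\varepsilon_n\to0$.

Partition the even positive integers into blocks $I_j$ of size $j$, for $j\ge1$. Choose closed nowhere dense sets $Q_j\subset\mathbb R$ with $|\mathbb R\setminus Q_j|\le2^{-j}$. Divide each gap of $Q_j$ into $2^j$ equal closed intervals, labelled by the patterns in $\{0,1\}^{I_j}$.

For $t\in\mathbb R$, let $\Gamma(t)$ consist of the points of $K$ whose digits satisfy:

- for each odd $n$, $t\in[i\varepsilon_n,(i+1)\varepsilon_n]$ for some integer $i\equiv\beta_n\pmod2$;
- for each $j$, either $t\in Q_j$ or $t$ lies in an interval with label $(\beta_n)_{n\in I_j}$.

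These conditions are closed in $\mathbb R\times K$, concern disjoint sets of digits, and can each be met. So $\Gamma$ has non-empty values and a closed graph. It has two further properties.

**(P1)** *If $g$ has modulus $L\omega$ on a compact interval $I$, then $A=\{t\in I:g(t)\in\Gamma(t)\}$ is null.*

The set $A$ is compact. If $n$ is odd, $t\notin\varepsilon_n\mathbb Z$ and $t,t+\varepsilon_n\in A$, then $3^{-n}\le|g(t+\varepsilon_n)-g(t)|\le L4^{-n}$. So $|A\cap(A-\varepsilon_n)|=0$ for large odd $n$. By continuity of translation in $L^1$, this measure tends to $|A|$.

**(P2)** *For almost every $t$, the following holds. For each finite $F\subset\mathbb R$ there are $t_i\to t$ with $\inf_i\operatorname{dist}(F,\Gamma(t_i))>0$.*

By the Borel–Cantelli lemma, almost every $t$ lies in $Q_j$ for all large $j$ and is not an endpoint of a gap. Every neighbourhood of such a $t$ contains a whole gap of $Q_j$. Take a large $j$ with $2^j>\#F$. The patterns on $I_j$ split $K$ into $2^j$ disjoint compact sets, and one of them misses $F$. Choose the $t_i$ in the interiors of intervals with that label.

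**The model.** Define
$$U=\{y:(y_1-\gamma,y_2,\dots,y_k)\in\mathbb Z^k\text{ for some }\gamma\in\Gamma(y_d)\},$$
$$\Omega=\{x:x_1\notin\mathbb Z+K\text{ and }x_i\notin\mathbb Z\text{ for }2\le i\le k\}.$$
Then $U$ is closed and null, and $\Omega$ is open with null complement. Choose an open $O\supset U$ with $|\overline O|<\eta$. Every closed set is the zero set of a non-negative smooth function, so there is a smooth $\chi\colon\mathbb R^d\to[0,1]$ that vanishes off $O$ and equals 1 exactly on $U$.

Take $z_1$ as in the definition of non-triviality. Since $R$ is closed, there is a value $z_2$ nearest to $z_1$ with $(z_1,z_2)\in R$. Put
$$f=z_1+(z_2-z_1)\chi,\qquad E=\Omega\setminus\overline O.$$
A user $x\in E$ has $f(x)=z_1$, and is satisfied exactly by the points of $U$. For classification, $z_2=\tau$ and every user is satisfied exactly by the points of $U$, so in that case we take $E=\Omega$.

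Every point of $U$ differs from $x\in E$ in each of the first $k$ coordinates. Therefore
$$T(x)=\{y\in U:\|y-x\|\le\delta,\ y_i=x_i\text{ for }i>k\}\qquad(x\in E).\tag{9}$$
Rounding the first $k$ coordinates shows that this set is non-empty. If $x\in V(\varphi)\cap E$, then $\varphi_2(x)\neq0$, and solving for $\gamma$ gives
$$g_m(x):=x_1-m_1+(m_2-x_2)\frac{\varphi_1(x)}{\varphi_2(x)}\in\Gamma(x_d)\tag{10}$$
for some $m\in\mathbb Z^2$ with $|m_1-x_1|,|m_2-x_2|\le\delta+1$.

**Item 2.** By (9), $V(\varphi)\cap E$ is $\sigma$-compact. Consider a line in the last coordinate direction. Its part where $\varphi_2\neq0$ is a countable union of compact intervals, and on each of them every $g_m$ has modulus $L\omega$ for some $L$. By (10) and (P1), the line meets $V(\varphi)\cap E$ in a null set. Now apply Fubini's theorem.

**Item 3.** Let $x\in E$ be such that $t=x_d$ satisfies (P2). We show more generally that no $\varphi$ serving a neighbourhood of $x$ is continuous at $x$. Otherwise the finitely many relevant $g_m$ are continuous at $x$. Let $F$ be the set of their values at $x$. Applying (10) to $(x_1,\dots,x_{d-1},t')$ gives $\operatorname{dist}(F,\Gamma(t'))\to0$ as $t'\to t$. This contradicts (P2).

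**Item 1.** If $V(\varphi)\cap E$ is dense in a ball, then it is dense in a smaller ball inside $E$ on which $\varphi\ne0$. By (9), compactness and $U\cap E=\varnothing$, the served set is relatively closed in this ball. So the whole ball is served, which contradicts the statement proved for item 3. ∎

## C Proofs of Section 4

We keep the notation of Appendix A. By (4), $f$ is strictly increasing in direction $e$, so its level sets are null.

*Proof of Corollary 3, item 1.* The distribution of $f$ modulo 1 under $\mu$ has no atoms. So we can choose open intervals $I_j\subset(0,1)$ such that every open subinterval of $(0,1)$ contains one of them, and $Z=\bigcup_j(I_j+\mathbb Z)$ satisfies $\mu(f\in Z)<\eta$.

For $m\in\mathbb Z$, let $\chi_{j,m}$ be the indicator of $\{f\ge\text{midpoint of }I_j+m\}$, mollified at radius $|I_j|/4$. It equals 0 where $f\le\inf(I_j+m)$, and 1 where $f\ge\sup(I_j+m)$. The locally finite sum
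$$g_j=\sum_{m\ge0}\chi_{j,m}-\sum_{m<0}(1-\chi_{j,m})$$
satisfies $|g_j-f|\le2$ and has bounded derivatives of each positive order. Hence $g=\sum_jc_jg_j$ is smooth if the weights $c_j>0$ decrease fast enough. Normalize them so that $\sum_jc_j=1$. Then
$$g(y)-g(x)=1+\sum_jc_j\sum_m\big(\chi_{j,m+1}(y)-\chi_{j,m}(x)\big).$$

Let $f(x)\notin Z$ and $\|y-x\|\le1$. By (3), no term of the double sum is positive, and all terms vanish if $f(y)=f(x)+1$. If $f(y)<f(x)+1$, then some $I_j+m$ lies between $f(y)-1$ and $f(x)$, and its term is negative. Thus $T_g(x)=T_f(x)$. ∎

*Proof of Corollary 3, item 2.* Take a closed ball $Q$ with $\mu(Q)>1-\eta/2$. We claim that $f$ has an open neighbourhood $\mathcal N$ in which every model, and every method with $L$-Lipschitz direction, satisfy $\mu(\overline{V(\varphi)}\cap Q)<\eta/2$.

Otherwise there are models $g_j\to f$ and methods with served sets $V_j$ that violate this bound. Extend their directions from $V_j$ to $\sqrt dL$-Lipschitz maps $u_j$ on $\mathbb R^d$ (McShane, 1934). Each $x\in\overline{V_j}$ has $\|u_j(x)\|=1$ and $g_j(x+tu_j(x))\ge g_j(x)+1$ for some $t\in[0,1]$. Pass to a subsequence along which $u_j$ converges locally uniformly to a Lipschitz map $u$. The points that lie in infinitely many of the sets $\overline{V_j}\cap Q$ have $\mu$-measure at least $\eta/2$. By taking limits and using (3), we see that $u$ serves all of them under $f$. This contradicts Theorem 1.

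For small $\gamma>0$, the model $(1+\gamma)f$ lies in $\mathcal N$, and every user can increase it by $1+\gamma$. So all models close enough to it lie in $\mathcal N$ and give recourse to all of $Q$. ∎

*Proof of Corollary 4.* Let $\theta\in\Theta(x)$. Then $f(x+a)\ge f(x)$ for $a\perp v_\theta$, and $f(x+tv_\theta)\ge f(x)+t/2$ for $t>0$. If $f$ is differentiable at $x$, then $\nabla f(x)$ is therefore a positive multiple of $v_\theta$. By Rademacher's theorem, $\Theta(x)$ is a singleton almost everywhere.

Suppose that $S$ is lower hemi-continuous on a ball. Then so is the set $\Sigma(x)\subseteq\Theta(x)$ of angles of its elements. If $\Sigma$ had two elements at some point, it would have at least two throughout a neighbourhood, which we have just excluded. So $\Sigma$ is single-valued, and hence is a continuous selection of $\Theta$. This was ruled out in Appendix A. ∎

## D Proofs of Section 5

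Here $T$ has a closed graph and compact values. So $X=\{x:T(x)\neq\varnothing\}$ is closed, and $V(\varphi)$ is $\sigma$-compact for continuous $\varphi$. Fix a Borel selection $y(x)\in T(x)$ on $X$, for instance the lexicographic minimum.

**Lemma 8.** *Suppose that countably many continuous methods $\varphi_j$ together serve almost all of $X$. Then (2) holds for a continuous $\varphi$. If all $\varphi_j$ are smooth, or all are locally $\frac12$-Hölder, then $\varphi$ can be chosen smooth, or $\frac12$-Hölder, respectively.*

*Proof.* By inner regularity, there are finitely many disjoint compact sets $K_j\subseteq V(\varphi_j)$ that cover $X$ up to $\mu$-measure less than $\eta$. Take smooth functions $\chi_j$ with disjoint compact supports and $\chi_j=1$ on $K_j$. Put $\varphi=\sum_j\chi_j\varphi_j$. ∎

**Lemma 9.** *Let $d\ge2$ and $c\ge0$, let $E\subseteq\mathbb R^d$ be Borel, and let $v$ be a Borel unit vector field on $E$ such that*
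$$\min\{\langle v(x),x'-x\rangle,\ \langle v(x'),x-x'\rangle\}\le c\|x-x'\|^2\qquad(x,x'\in E).$$
*Then, up to a null set, $E$ is a countable union of compact sets on each of which $v$ is $\frac12$-Hölder.*

*Proof.* **Step 1: Normalization.** By partitioning $E$, rotating and applying Lusin's theorem, we may assume that $E$ is compact, $v$ is continuous and $v_d\ge1/\sqrt2$. Write $x=(s,t)\in\mathbb R^{d-1}\times\mathbb R$ and $v=(-p,1)/\sqrt{1+\|p\|^2}$, so that $\|p\|\le1$. Primes refer to a second point $x'\in E$. Put
$$S=s'-s,\qquad P=p'-p,\qquad D=t'-t-p\cdot S.$$
If $D$ and $P\cdot S-D$ are both positive, then $p\cdot S<t'-t<p'\cdot S$, so $|t'-t|\le\|S\|$. The hypothesis therefore gives $\min\{D,P\cdot S-D\}\le\kappa\|S\|^2$ with $\kappa=2\sqrt2c$.

Replace $t$ by $t-\kappa\|s\|^2$ and $p$ by $p-2\kappa s$. This smooth change preserves null sets and Hölder continuity on compact sets, and it lowers both terms by $\kappa\|S\|^2$. So we may assume that $p$ is continuous on the compact set $E$ and that
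$$\min\{D,\ P\cdot S-D\}\le0.\tag{11}$$

**Step 2: A change of variables.** Let $M(x)=(s-p,\ t-\|p\|^2/2)$. For a base point $x\in E$, give each point of $\mathbb R^d$ coordinates $(\xi,\zeta)$ by writing it as $M(x)+(\xi,\ p\cdot\xi+\zeta)$. These coordinates preserve volume, as do the coordinates $(S,D)$ of $x'$. The point $M(x')$ has coordinates
$$\xi=S-P,\qquad\zeta=D-\|P\|^2/2.$$
In these terms, (11) says that
$$\|P\|^2\le-2\zeta\qquad\text{or}\qquad\|S\|^2\le\|\xi\|^2+2\zeta.\tag{12}$$
In either case,
$$\|P\|\le2\|\xi\|+\sqrt{2|\zeta|}.\tag{13}$$
In particular, $M$ is injective.

Define the finite measure $\nu(A)=|M^{-1}(A)|$ and the boxes $B(x,r)=\{\|\xi\|<r,\ |\zeta|<r^2\}$, whose volume is a constant times $r^{d+1}$. If $M(x')\in B(x,r)$, then (13) gives $\|P\|\le4r$, $\|S\|\le5r$ and $|D|\le9r^2$. So, with $C_d$ denoting constants that depend only on $d$,
$$\nu(B(x,r))\le C_d|B(x,r)|.\tag{14}$$

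**Step 3: Differentiation along the boxes.** We claim that, if $r'\le2r$ and $B(x',r')$ meets $B(x,r)$, then $B(x',r')\subseteq B(x,9r)$.

Let $(\xi,\zeta)$ be the coordinates of $M(x')$ at $x$. A point with coordinates $(\xi',\zeta')$ at $x'$ has coordinates $(\xi+\xi',\ \zeta+\zeta'+P\cdot\xi')$ at $x$. A common point of the boxes thus gives $\|\xi\|\le3r$ and $|\zeta|\le5r^2+2r\|P\|$. By (13), $\|P\|\le6r+\sqrt{10r^2+4r\|P\|}$, so $\|P\|\le15r$ and $|\zeta|\le35r^2$. Every point of $B(x',r')$ therefore has coordinates at $x$ bounded by $5r$ and $69r^2$. This proves the claim.

The usual greedy selection now gives a Vitali lemma: every family of boxes with bounded radii has a countable disjoint subfamily that covers its union once the radii are multiplied by 9. We use it twice.

First, let $Z$ be a Borel null set and $O\supseteq Z$ open. Cover $Z\cap M(E)$ by boxes inside $O$. The Vitali lemma and (14) give $\nu(Z)\le C_d|O|$. So $\nu(Z)=0$, and $\nu$ has a density $g\in L^1(\mathbb R^d)$.

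Second, the Vitali lemma gives the weak $(1,1)$ inequality for the centred maximal function of these boxes on $M(E)$. Approximating $g$ by continuous functions, as in the standard proof of Lebesgue's differentiation theorem (Stein, 1993, Chapter I), yields
$$\lim_{r\to0}\frac1{|B(x,r)|}\int_{B(x,r)}|g-g(M(x))|=0\tag{15}$$
at Lebesgue-almost every point $M(x)$ of $M(E)$. Hence (15) holds $\nu$-almost everywhere. Also $g>0$ holds $\nu$-almost everywhere. So almost every $x\in E$ satisfies both (15) and $g(M(x))>0$.

**Step 4: Fast turning forces zero density.** Fix such an $x$. We claim that
$$\sup_{x'\in E\setminus\{x\}}\frac{\|p'-p\|^2}{\|x'-x\|}<\infty.\tag{16}$$
Otherwise there is a sequence of points $\hat x\in E$ along which $r=\|\hat p-p\|>0$ and $\|\hat x-x\|=o(r^2)$. Since $p$ is bounded and continuous, $\hat x\to x$ and $r\to0$. Put $u=(\hat p-p)/r$.

In the coordinates at $x$, let $h=-\zeta-\|\xi\|^2/2$. At the point $M(x')$,
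$$h=t-t'+p'\cdot(s'-s)-\|s'-s\|^2/2.\tag{17}$$
If $h>0$, then the second alternative in (12) is impossible, and the first reads
$$\|S\|^2-2S\cdot\xi\le2h.\tag{18}$$
Now replace the base point $x$ by $\hat x$. The right side of (17) does not involve $p$, so $S$ and $h$ change by $o(r^2)$, while $\xi$ becomes $\xi+ru+o(r^2)$. These errors are uniform in $x'\in E$.

Fix $0<\sigma<\frac14$. Let $W$ be the set of points whose coordinates at $x$ satisfy
$$\xi=-\beta ru+\xi^\perp,\quad\tfrac13\le\beta\le\tfrac23,\quad\xi^\perp\perp u,\quad\|\xi^\perp\|\le\sigma r,\quad\sigma^2r^2\le h\le2\sigma^2r^2.$$
Then $W\subseteq B(x,r)$, and $|W|$ is a positive dimensional constant times $\sigma^dr^{d+1}$. So (15) gives $\nu(W)/|W|\to g(M(x))$.

Let $M(x')\in W$. Far enough along the sequence, (18) applies at both base points, and gives
$$\|S\|^2+2\beta r\,S\cdot u-2S\cdot\xi^\perp\le4\sigma^2r^2,$$
$$\|S\|^2-2(1-\beta)r\,S\cdot u-2S\cdot\xi^\perp\le5\sigma^2r^2.$$
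Use the first inequality if $S\cdot u\ge0$, and the second otherwise. In both cases
$$(\|S\|-\sigma r)^2+\tfrac23r|S\cdot u|\le6\sigma^2r^2.$$
Hence $\|S\|\le4\sigma r$ and $|S\cdot u|\le9\sigma^2r$. Since $D=-h+\|S\|^2/2-S\cdot\xi$, we also get $|D|\le20\sigma^2r^2$. These three bounds on $x'$ imply
$$\nu(W)\le C_d\,(\sigma^2r)(\sigma r)^{d-2}(\sigma^2r^2),$$
which is at most a dimensional constant times $\sigma^2|W|$. So $g(M(x))\le C_d\sigma^2$ for every small $\sigma$. This contradicts $g(M(x))>0$, and proves (16).

The compact sets $E_j=\{x\in E:\|p'-p\|^2\le j\|x'-x\|\text{ for all }x'\in E\}$ therefore cover almost all of $E$, and $p$ is $\frac12$-Hölder on each of them. ∎

*Proof of Theorem 5.* By the theorems of Lusin and Tietze, some continuous $\varphi$ equals $y(x)-x$ on all of $X$ except a set of $\mu$-measure less than $\eta$. This proves the first claim. If $k=1$, then the zero vector and the signed coordinate vectors, viewed as constant methods, together serve $X$. So Lemma 8 applies.

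Now let $k=d\ge2$. For each closed ball $B$ with rational centre and radius, fix a maximizer $y_B^+$ and a minimizer $y_B^-$ of $f$ on $B$. Let $E$ be the Borel set of users in $X$ that are served by none of the smooth methods $0$ and $x\mapsto y_B^\pm-x$. For $x\in E$ we have $(f(x),f(x))\notin R$.

We claim that, for $x\in E$, no $y\in T(x)$ has $\|y-x\|<\delta$. Suppose that one does, say with $f(y)>f(x)$. Choose a rational ball $B\ni y$ within distance $\delta$ of $x$. Since $f(y_B^+)\ge f(y)$, the segment from $x$ to $y_B^+$ contains a point with value $f(y)$. So $y_B^+-x$ serves $x$, a contradiction. The case $f(y)<f(x)$ uses $y_B^-$.

It follows that $v(x)=(y(x)-x)/\delta$ is a unit vector. By the intermediate value theorem on the segment from $x$ to $y(x)$, also $f(y(x))\in\Lambda$.

Let $E^+=\{x\in E:f(y(x))>f(x)\}$. The rest of $E$ is treated symmetrically. For $x'\in E^+$, the claim and connectedness give $f<f(y(x'))$ on the open $\delta$-ball around $x'$. So if $x,x'\in E^+$ and $f(y(x))\ge f(y(x'))$, then $\|y(x)-x'\|\ge\delta$. Expanding the square gives
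$$\langle v(x),x'-x\rangle\le\|x'-x\|^2/(2\delta).\tag{19}$$
Thus Lemma 9 applies to $E^+$. Extend $v$ from each of the resulting compact sets to a $\frac12$-Hölder map on $\mathbb R^d$, coordinate by coordinate (McShane, 1934). Lemma 8 now gives the Hölder claim.

Finally, for fixed $w$, inequality (19) holds for all ordered pairs in $\{x\in E^+:f(y(x))=w\}$. This set therefore has upper Lebesgue density at most $\frac12$ at each of its points, and is null. If $\Lambda$ is countable, then $E$ is null, and Lemma 8 gives a smooth method. ∎

## E Proof of Theorem 6

Smooth methods are $\omega$-robust for every modulus, and $\frac12$-Hölder methods are $\omega$-robust under condition 3. So the positive part follows from Theorem 5.

Suppose that none of the conditions holds. If $k<d$, apply Theorem 2, and let $\mu$ be uniform on a ball inside $E$. In the remaining case, $k=d\ge2$, $\Lambda$ is uncountable and $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$. Let $F$ be the model of Theorem 1 with $\tau=1$, and let $T_F$ denote its options for score increase. We construct a model that has the same options, for the given utility, on a set of positive measure.

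**A Cantor set of goal levels.** After negating all scores if necessary, the set
$$\mathcal G=\{(z,w)\in R:z<w,\ (z,w')\notin R\text{ for all }w'\in[z,w)\}$$
has uncountably many second coordinates. It is a $G_\delta$ set, because for each $j$ the condition that $(z,z+t(w-z))\notin R$ for all $t\in[0,1-1/j]$ is open. So $\mathcal G$ is a Polish space.

We use the classical perfect set theorem in the following form: a continuous real function on a Polish space with uncountable image is injective on some homeomorphic copy of the Cantor set (Kuratowski, 1966, §36). It gives a Cantor set $W\subset\mathbb R$ and a continuous $\zeta\colon W\to\mathbb R$ with $(\zeta(w),w)\in\mathcal G$ for all $w\in W$.

Since $R$ is closed and $(\zeta(w),\zeta(w))\notin R$, we may shrink $W$ to a smaller Cantor set such that $\zeta(W)$ lies in a compact interval $I$ with $(I\times I)\cap R=\varnothing$. Then $\min W>\max I$. Extend $\zeta$ to a continuous map $\mathbb R\to I$.

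**The model.** The level sets of $F$ are null, so the image under $F$ of Lebesgue measure on $\{\|x\|\le\delta/3\}$ has no atoms. It therefore gives positive mass to some Cantor set $A$: remove small open intervals around the rationals, and take the support of what remains. Thus
$$E=\{x:\|x\|\le\delta/3,\ F(x)\in A\}$$
has positive measure.

Choose an increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(A)=W$. Choose a continuous $\chi\colon\mathbb R^d\to[0,1]$ that equals 0 for $\|y\|\le\delta/3$ and 1 for $\|y\|\ge2\delta/3$. Define
$$f(y)=(1-\chi(y))\,\zeta(\psi(F(y)))+\chi(y)\max\{\psi(F(y)-1),\ \max I\}.$$

Let $x\in E$ and $w=\psi(F(x))\in W$, so that $f(x)=\zeta(w)$. We have $f\ge\min I$ everywhere, and no value in $I\cup[\zeta(w),w)$ satisfies this user. So $y\in T_f(x)$ implies $f(y)\ge w>\max I$. This forces $\psi(F(y)-1)\ge w$, which means that $y\in T_F(x)$.

Conversely, if $y\in T_F(x)$, then (3) gives $\|y-x\|=\delta$ and $F(y)=F(x)+1$. Hence $\chi(y)=1$ and $f(y)=w$, so $y\in T_f(x)$.

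Thus $T_f=T_F$ on $E$. For $\mu$ uniform on $E$, Theorem 1 gives the conclusion. ∎
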